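# A short proof of asymptotic linearity for the targeted estimator of the threshold-response function

Claude

*Autonomous unpublished manuscript*

**Summary.** Van der Laan, Zhang and Gilbert (2021) introduced a sequential-regression targeted minimum-loss estimator (srTMLE) of the covariate-adjusted threshold-response function. Their main theorem states that it is asymptotically linear and that it converges to a Gaussian process indexed by the threshold. We give a short proof. The error of the linear approximation is exactly a sum of four empirical averages, and one two-line lemma disposes of all four, uniformly in the threshold. The original argument applies its rate conditions to the targeted regressions, although they are stated for the initial ones. Under the first reading we prove the whole theorem. Under the second we prove it unless, above a threshold, the outcome is a nonconstant deterministic function of the biomarker and covariates. For every such distribution we show that the statement is false.

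**Key words:** Asymptotic linearity; Donsker class; Sequential regression; Targeted minimum-loss estimation; Threshold-response function.

## 1. Introduction and previous work

Vaccine studies often ask how much disease risk remains when an immune marker exceeds a given level. Donovan, Hudgens and Gilbert (2019) studied this risk as a function of the level. Van der Laan, Zhang and Gilbert (2021), henceforth VZG, adjusted it for covariates and missing outcomes. Their estimator combines targeted learning (van der Laan and Rubin, 2006) with sequential regression (Bang and Robins, 2005; van der Laan and Gruber, 2012). Its confidence intervals and simultaneous bands rest on their Theorem 1.

The proof in VZG's Web Appendix B starts from a von Mises expansion. It rearranges the remainder into products of nuisance errors and bounds an empirical process term separately. A second argument gives uniformity in the threshold. That argument uses a compactly supported conditional density of the biomarker and Lipschitz dependence on the threshold, neither of which is a hypothesis of the theorem. The effect of targeting on the nuisance rates is not examined. We know of no later proof of this theorem.

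The ideas we use have well-known antecedents. The product form of the bias underlies double robustness (Bang and Robins, 2005; Rotnitzky, Smucler and Robins, 2021). The closest sequential versions are Lemma 1 of Luedtke et al. (2017) and Lemma 1 of Díaz et al. (2021). Treating the weights as nuisance functions and pairing errors with residuals is standard in work on Riesz representers (Chernozhukov, Newey and Singh, 2022; Balkus, Testa and Hejazi, 2026). The combination of orthogonality with stochastic equicontinuity appears in Andrews (1994) and Newey (1994).

Van der Laan (2017, Appendix A) and Cai and van der Laan (2020, Appendix A) show that targeting preserves convergence rates, working with excess risk under additional conditions on the loss. We use monotonicity of the score instead, as in van der Vaart (1998, Lemma 5.10). The quantitative form we need is a scalar logistic inequality of the kind studied by Bach (2010).

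The simplifications are as follows.

1. One identity and one lemma replace the remainder calculation and the separate empirical process bound.
2. The pointwise and uniform statements are proved together. Monotonicity in the threshold replaces the density and Lipschitz argument.
3. One inequality controls both targeting steps. It needs no likelihood expansion, no preliminary consistency argument and no bound on the logits.

We also determine the distributions for which conditions on the initial estimators suffice. This part corrects VZG's statement and is not needed for the proof.

Sections 2 and 3 introduce the estimand and its influence function. Section 4 defines the estimator and states the results, and Section 5 concludes. Appendix A contains the proof, and Appendix B the counterexample.

## 2. Notation, data structure, and estimand

The data are $n$ independent copies of $O=(W,A,\Delta,\Delta Y)\sim P_0$, with covariates $W\in\mathbb R^d$, biomarker $A\in\mathbb R$ and outcome $Y\in\{0,1\}$. The outcome is seen when $\Delta=1$, and $\Delta$ is independent of $Y$ given $(A,W)$. In the estimating equations $Y$ always carries a factor $\Delta$, so there it may be read as $\Delta Y$.

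We write $P_nf$ for the sample mean of $f$, $P_0f$ for its integral, and $\|f\|^2=P_0f^2$. When $f$ is estimated, these integrals hold the sample fixed. Probabilities are outer probabilities where necessary.

Let $K\subset\mathbb R$ be a set of thresholds. Fix a regular conditional distribution $P_0(da\mid w)$ of $A$ given $W$, and $[0,1]$-valued versions of
$$Q_0(A,W)=E_0[Y\mid A,W,\Delta=1],\qquad G_0(A,W)=P_0(\Delta=1\mid A,W).$$
For $v\in K$, put $I=1(A\ge v)$ and
$$g_0(w)=\int_{[v,\infty)}P_0(da\mid w),\qquad m_0(w)=\frac1{g_0(w)}\int_{[v,\infty)}Q_0(a,w)\,P_0(da\mid w).$$
We usually suppress the dependence on $v$. VZG write $g_{0,v}$ and $Q_{0,v}$ for these two functions. The threshold-response at $v$ is
$$\psi_{0,v}=P_0m_0=E_0\,E_0[Y\mid A\ge v,W].$$

## 3. The influence function and its centering relations

Define the weights $\alpha_0=I/g_0$ and $\beta_0=\alpha_0\Delta/G_0$, and let
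$$D_v=\beta_0(Y-Q_0)+\alpha_0(Q_0-m_0)+m_0-\psi_{0,v}.$$
VZG identify $D_v$ as the efficient influence function, but we use only its formula. The definitions of $g_0$, $G_0$, $m_0$ and $Q_0$ give, in that order,
$$
\begin{aligned}
E_0[1-\alpha_0\mid W]&=0, & E_0[\alpha_0-\beta_0\mid A,W]&=0,\\
E_0[I(Q_0-m_0)\mid W]&=0, & E_0[\Delta(Y-Q_0)\mid A,W]&=0.
\end{aligned}\tag{1}
$$
In particular, $P_0D_v=0$.

## 4. Methodology

### 4.1 The sequential-regression TMLE

Take initial estimators $g_n(W)$ and $G_n(A,W)$ with values in $(0,1]$, and $Q_n(A,W)$ and $m_n(W)$ with values in $(0,1)$. Put $\alpha_n=I/g_n$ and $\beta_n=\alpha_n\Delta/G_n$. The logistic fluctuation is
$$T_\varepsilon q=\operatorname{expit}(\operatorname{logit}q+\varepsilon)=\frac{qe^\varepsilon}{1-q+qe^\varepsilon},$$
with $T_{-\infty}q=0$ and $T_\infty q=1$. For finite $\varepsilon$, the fraction also defines it at $q=0$ and $q=1$.

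The targeted regressions are
$$Q_n^*=I\,T_{\varepsilon_1}Q_n+(1-I)Q_n,\qquad m_n^*=T_{\varepsilon_2}m_n,$$
where $\varepsilon_1$ and then $\varepsilon_2$ are chosen, for each $v$, to solve
$$P_n\beta_n(Y-Q_n^*)=0,\qquad P_n\alpha_n(Q_n^*-m_n^*)=0.\tag{2}$$
The estimator $m_n$ may depend on $Q_n^*$. Typically it is a regression of $Q_n^*$ on $W$ among observations with $A\ge v$. The srTMLE is
$$\psi_{n,v}^*=P_nm_n^*.$$

Equations (2) are the score equations of VZG's two weighted logistic likelihoods. Each score is continuous and nonincreasing in its parameter, nonnegative at $-\infty$ and nonpositive at $\infty$. It therefore has a root in $[-\infty,\infty]$, which is unique as soon as one observation has positive weight. This root is the maximum likelihood estimate, with an infinite value when there is no finite maximizer.

### 4.2 Asymptotic linearity and weak convergence

We keep VZG's labels for the conditions.

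- **(B1)** $0<P_0(Y=1\mid A\ge v)<1$ for each $v\in K$.
- **(B2)** For some $\delta>0$, we have $g_0,G_0>\delta$ almost surely for each $v\in K$. With probability tending to one, $g_n,G_n>\delta$ for all $v\in K$.
- **(B3)** For each $v\in K$, the realizations of $g_n,G_n,Q_n,m_n$ lie in a fixed $P_0$-Donsker class.
- **(B4)** The norms $\|g_n-g_0\|$, $\|G_n-G_0\|$, $\|Q_n-Q_0\|$ and $\|m_n-m_0\|$ are $o_P(n^{-1/4})$, uniformly in $v\in K$.
- **(B5)** One class in B3 serves for all $v\in K$.

For $K=\{v\}$, condition B5 is automatic and these are VZG's pointwise conditions. For larger $K$ they are the conditions of the uniform statement, with one positivity constant for all thresholds.

Conditions B3–B5 can be read as applying to the targeted regressions, as in VZG's proof, or only to the initial ones, as in their wording. For the second reading, the relevant quantity is the outcome noise above the threshold,
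$$\tau_v=P_0[I\,Q_0(1-Q_0)]=E_0[I\operatorname{Var}_0(Y\mid A,W)].$$
It vanishes exactly when $Y$ is almost surely a function of $(A,W)$ on $\{A\ge v\}$. It is nonincreasing in $v$, so on a compact $K$, which is VZG's setting, positivity at each threshold implies $\inf_K\tau_v>0$.

**Theorem 1.** *Assume B2–B5 and at least one of the following:*

*(a) B3–B5 also hold with $Q_n^*,m_n^*$ in place of $Q_n,m_n$;*

*(b) $\inf_{v\in K}\tau_v>0$.*

*Then*
$$\sup_{v\in K}\left|\psi_{n,v}^*-\psi_{0,v}-P_nD_v\right|=o_P(n^{-1/2}),\tag{3}$$
*and $\{\sqrt n(\psi_{n,v}^*-\psi_{0,v}):v\in K\}$ converges weakly in $\ell^\infty(K)$ to a tight centered Gaussian process with covariance $P_0D_{v_1}D_{v_2}$.*

*At a threshold where B1 fails, B2 alone implies that $\psi_{n,v}^*=\psi_{0,v}$ with probability tending to one.*

Taking $K=\{v\}$ gives pointwise asymptotic linearity. The last assertion sharpens VZG's $o_P(n^{-1/2})$ bound in the degenerate case. The biomarker need not have a density.

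### 4.3 Sharpness of the noise condition

One case remains when only the initial estimators are restricted: B1 holds but $\tau_v=0$. VZG take the biomarker to be continuous, and then the conclusion fails in this case.

**Theorem 2.** *Let $A$ have a continuous distribution and let $K=\{v\}$. Suppose that B1 holds, that $g_0$ and $G_0$ are bounded away from zero, and that $\tau_v=0$. Then there are initial estimators satisfying B2–B5 for which $\sqrt n(\psi_{n,v}^*-\psi_{0,v})\to-\infty$ in probability.*

Thus, given B1, positivity and a continuous biomarker, conditions B2–B4 on the initial estimators guarantee asymptotic linearity at $v$ if and only if $\tau_v>0$. Under either reading, Theorem 1 covers every distribution for which VZG's statement is true.

## 5. Conclusions

The limit theory of the srTMLE follows from the centering relations (1), the score equations (2) and general facts about Donsker classes. Monotonicity in the threshold supplies uniformity, and monotonicity of the logistic fluctuation shows that targeting preserves rates. The exception in Theorem 2 requires the biomarker and covariates to predict the outcome perfectly, so it should not affect VZG's vaccine application.

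## Appendix A: Proof of Theorem 1

Throughout, $o_P$ and $O_P$ are uniform in $v\in K$.

### A.1 Donsker classes

We use three textbook facts.

**(E1)** If $\mathcal F_1,\dots,\mathcal F_k$ are uniformly bounded Donsker classes and $\varphi$ is Lipschitz on a box containing their ranges, then $\{\varphi(f_1,\dots,f_k):f_j\in\mathcal F_j\}$ is Donsker (van der Vaart and Wellner, 1996, Theorem 2.10.6).

**(E2)** The supremum of $|(P_n-P_0)f|$ over a Donsker class is $O_P(n^{-1/2})$. Over its members with $\|f\|\le r_n$, where $r_n\to0$, the supremum is $o_P(n^{-1/2})$ (van der Vaart and Wellner, 1996, Section 2.1.2).

**(E3)** A family of measurable $[0,1]$-valued functions $f_s$ that is pointwise monotone in a real index $s$ is Donsker.

To check E3, group the functions by the interval $[j\eta^2,(j+1)\eta^2)$ containing $P_0f_s$. By monotone convergence, the infimum and supremum of each group form a bracket of $L^2$ size at most $\eta$. Hence $N_{[\,]}(\eta)\le1+\eta^{-2}$, and a class with $\int_0^1\sqrt{\log N_{[\,]}(\eta)}\,d\eta<\infty$ is Donsker (van der Vaart, 1998, Theorem 19.5).

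Call a possibly random function $f=f_{n,v}$ *tame* if one fixed, uniformly bounded Donsker class contains $f_{n,v}$ for all $v\in K$, with probability tending to one. Write
$$f\sim f'\quad\text{if both are tame and }\|f-f'\|=o_P(n^{-1/4}).$$
By E1, Lipschitz maps preserve tameness and the relation $\sim$. This includes sums, products, and quotients with denominators bounded away from zero.

The functions $I$, $g_0$ and $g_0m_0$ are monotone in $v$, so they are tame by E3. Monotonicity also lets us discard a single null set and have $g_0>\delta$ for all $v\in K$. Fixed bounded functions and bounded constants are tame. Consequently $m_0$, $\alpha_0$, $\beta_0$ and $D_v$ are tame, and B2–B5 give
$$\alpha_n\sim\alpha_0,\qquad\beta_n\sim\beta_0,\qquad Q_n\sim Q_0,\qquad m_n\sim m_0.$$

### A.2 The linear expansion

**Lemma 1.** *If $e\sim0$, $u\sim u_0$ and $P_0[eu_0]=0$, then $P_n[eu]=o_P(n^{-1/2})$.*

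*Proof.* Since $eu\sim0$, E2 gives $P_n[eu]=P_0[eu]+o_P(n^{-1/2})$. Moreover,
$$|P_0[eu]|=|P_0[e(u-u_0)]|\le\|e\|\,\|u-u_0\|=o_P(n^{-1/2}).\qquad\square$$

Suppose that
$$Q_n^*\sim Q_0,\qquad m_n^*\sim m_0.\tag{4}$$
Under (a) this is the hypothesis. Under (b) it is proved in Section A.3.

By (2), $\psi_{n,v}^*=P_n[m_n^*+\alpha_n(Q_n^*-m_n^*)+\beta_n(Y-Q_n^*)]$. Subtracting $\psi_{0,v}+P_nD_v$ gives the identity
$$
\begin{aligned}
\psi_{n,v}^*-\psi_{0,v}-P_nD_v
={}&P_n[(m_n^*-m_0)(1-\alpha_n)]+P_n[(Q_n^*-Q_0)(\alpha_n-\beta_n)]\\
&+P_n[(\alpha_n-\alpha_0)(Q_0-m_0)]+P_n[(\beta_n-\beta_0)(Y-Q_0)].
\end{aligned}
$$
In each product, let $e$ be the first factor, $u$ the second, and $u_0$ the second evaluated at the true weights. Then $e\sim0$ and $u\sim u_0$.

The four factors $e$ are, in order, a function of $W$, a function of $(A,W)$, $I$ times a function of $W$, and $\Delta$ times a function of $(A,W)$. The four relations (1) therefore give $P_0[eu_0]=0$ in each case, and Lemma 1 proves (3).

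The class $\{D_v:v\in K\}$ is centered and Donsker, so (3) also gives the stated weak convergence.

### A.3 The targeting steps

**Lemma 2.** *Let $h\sim h_0$, $z\sim z_0$ and $q\sim q_0$, where $h\ge0$, $0<q<1$, $0\le q_0\le1$, and $h_0,z_0,q_0$ are nonrandom and free of $n$. Suppose that*
$$P_0[h_0(z_0-q_0)]=0\ \text{ for all }v\in K,\qquad\inf_{v\in K}P_0[h_0q_0(1-q_0)]>0.$$
*If $\varepsilon=\varepsilon_{n,v}\in[-\infty,\infty]$ solves $P_n[h(z-T_\varepsilon q)]=0$, then $T_\varepsilon q\sim q_0$.*

*Proof.* For $\varepsilon\ge0$,
$$T_\varepsilon q-q=(1-e^{-\varepsilon})(1-q)\,T_\varepsilon q\ge(1-e^{-\varepsilon})\,q(1-q).$$
The symmetry $1-T_\varepsilon q=T_{-\varepsilon}(1-q)$ gives the corresponding bound on $q-T_\varepsilon q$ for $\varepsilon\le0$. Hence
$$(1-e^{-|\varepsilon|})\,P_n[hq(1-q)]\le\left|P_n[h(T_\varepsilon q-q)]\right|=\left|P_n[h(z-q)]\right|.$$
By E2, $f\sim f_0$ implies $P_nf=P_0f_0+o_P(n^{-1/4})$. So the right side is $o_P(n^{-1/4})$, while $P_n[hq(1-q)]$ is bounded away from zero with probability tending to one. Thus $\varepsilon=o_P(n^{-1/4})$, that is, $\varepsilon\sim0$ as a constant function. Since $(\varepsilon,q)\mapsto T_\varepsilon q$ is Lipschitz on $[-1,1]\times[0,1]$, we obtain $T_\varepsilon q\sim T_0q_0=q_0$. $\square$

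Assume (b). By (1), $P_0[\beta_0(Y-Q_0)]=P_0[\alpha_0(Q_0-m_0)]=0$. Jensen's inequality given $W$ and $A\ge v$, followed by (1) and $\alpha_0\ge I$, yields
$$P_0[\alpha_0m_0(1-m_0)]\ge P_0[\alpha_0Q_0(1-Q_0)]=P_0[\beta_0Q_0(1-Q_0)]\ge\tau_v.$$
Lemma 2 with $(h,z,q)=(\beta_n,Y,Q_n)$ now gives $T_{\varepsilon_1}Q_n\sim Q_0$, and hence $Q_n^*\sim Q_0$. A second application, with $(h,z,q)=(\alpha_n,Q_n^*,m_n)$, gives $m_n^*\sim m_0$. This proves (4).

### A.4 Thresholds at which B1 fails

Suppose $Y=0$ almost surely on $\{A\ge v\}$, so that $\psi_{0,v}=0$. By B2, some observation has $I\Delta=1$ with probability tending to one. The first equation in (2) then forces $\varepsilon_1=-\infty$, so $IQ_n^*=0$. The second forces $\varepsilon_2=-\infty$, so $\psi_{n,v}^*=0$. If $Y=1$ almost surely on $\{A\ge v\}$, both roots are $+\infty$ in the same way, and $\psi_{n,v}^*=\psi_{0,v}=1$. This completes the proof of Theorem 1. $\blacksquare$

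## Appendix B: Proof of Theorem 2

We choose an initial regression whose error is magnified by targeting on a small set, and we place the error of the weights on that same set.

### B.1 The initial estimators

Since $\tau_v=0$, the event $\{A\ge v\}$ splits into sets $S_0$ and $S_1$, determined by $(A,W)$, with $Y=Q_0=j$ almost surely on $S_j$. Both have positive probability by B1.

Put $t=n^{-1/11}$. Because $A$ is continuous, for large $n$ there is an $a_n$ such that $R=S_0\cap\{A\le a_n\}$ has probability $t^4$. Set
$$g_n=g_0,\qquad G_n=\frac{G_0}{1+t1_R},$$
so that $\alpha_n=\alpha_0$ and $\beta_n=\beta_0(1+t1_R)$.

Let $m_n$ be $m_0$ truncated to $[1/n,1-1/n]$. On $\{A<v\}$, let $Q_n$ be the same truncation of $Q_0$. Elsewhere define it through its odds:
$$\frac{Q_n}{1-Q_n}=\begin{cases}t^{-3}&\text{on }S_1,\\ t&\text{on }R,\\ t^5&\text{on }S_0\setminus R.\end{cases}$$

Condition B2 holds because $G_n\ge G_0/2$. All four $L^2$ errors are $O(t^3)=o(n^{-1/4})$, which gives B4. Each estimator is a Lipschitz function of fixed bounded functions, bounded constants and the nested indicators $1_R$. So E1 and E3 give B3 and B5.

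### B.2 The first fluctuation

Below, $c_1,\dots,c_4$ are positive constants. We have $P_0[\beta_01_R]=P_0[\alpha_01_R]\in[t^4,t^4/\delta]$ and $nt^4\to\infty$. By Chebyshev's inequality, with probability tending to one,
$$P_n[\beta_01_{S_1}]\ge c_1,\qquad t^4/2\le P_n[\beta_01_R]\le c_2t^4.$$
On this event both outcome values are observed above the threshold, so $\varepsilon_1$ is finite.

Put $x=te^{\varepsilon_1}$. The odds of $Q_n^*$ on $S_1$, $R$ and $S_0\setminus R$ are $x/t^4$, $x$ and $xt^4$, respectively. The first equation in (2) gives
$$c_1\frac{t^4}{t^4+x}\le P_n[\beta_n1_{S_1}(1-Q_n^*)]=P_n[\beta_n1_{S_0}Q_n^*]\le c_3\,xt^4.$$
Thus $x(1+x)\ge c_1/c_3$, and $Q_n^*=x/(1+x)$ is bounded away from zero on $R$. It follows that
$$c_4t^4\le P_n[\beta_01_RQ_n^*]\le c_2t^4.\tag{5}$$

### B.3 The resulting bias

Add the two scores in (2) to $P_nm_n^*$. Since $Y=0$ on $R$,
$$\psi_{n,v}^*-\psi_{0,v}=P_n[\beta_0Y-\psi_{0,v}]+P_n[(\alpha_0-\beta_0)Q_n^*]+P_n[(1-\alpha_0)m_n^*]-t\,P_n[\beta_01_RQ_n^*].$$
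By (1), the first three integrands have $P_0$-mean zero. The first two are tame, because $Q_n^*$ is constant on each of $S_1$, $R$ and $S_0\setminus R$. Their averages are therefore $O_P(n^{-1/2})$.

For the third, write $m_n^*=\int_0^11(m_n^*>s)\,ds$. As $m_n^*$ is a continuous nondecreasing function of $m_0$, each of these level sets has the form $\{m_0>r\}$. By E1–E3,
$$\left|P_n[(1-\alpha_0)m_n^*]\right|\le\sup_{r\in\mathbb R}\left|(P_n-P_0)[(1-\alpha_0)1(m_0>r)]\right|=O_P(n^{-1/2}).$$
Together with (5), this gives
$$\sqrt n(\psi_{n,v}^*-\psi_{0,v})\le O_P(1)-c_4\sqrt n\,t^5=O_P(1)-c_4n^{1/22}$$
with probability tending to one. $\blacksquare$

**Remark 1.** The failure persists if $m_n$ is required to be an actual regression of $Q_n^*$. When $W$ is constant, (2) gives $\psi_{n,v}^*=P_n[IQ_n^*]/P_nI$ for every choice of $m_n$, and this ratio is itself the empirical regression. Taking it as $m_n$ leaves the estimator unchanged. Condition B4 still holds, because the calculation above shows that its error is $O_P(t^5)$.
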